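# A Short Proof of Local Quadratic Convergence for Hager's Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elementary proofs are given for the local quadratic convergence estimates in Hager's *Dual Techniques for Constrained Optimization*. The penalty is fixed, the active constraint gradients are independent, and the second-order sufficient condition holds. For exact minimization of the augmented Lagrangian on the linearized constraints, the estimate is read from one linear system. For conjugate gradient minimization, with exact line searches and Lipschitz second derivatives, it follows from the homogeneity of the conjugate gradient step; Cohen's $n$-step convergence theorem is not invoked. Inequality constraints are covered under strict complementarity, for iterations that pass the algorithm's acceptance test. An example shows that the estimate can fail for the other iterations.

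**Key Words.** Constrained optimization, augmented Lagrangians, multiplier methods, conjugate gradients, quadratic convergence.

## 1. Introduction

The local convergence of the algorithms of Hager (Ref. 1) is reexamined. For $n$ unknowns and $m$ equality constraints, an iteration moves toward the feasible set, estimates the multiplier, and minimizes an augmented Lagrangian on the linearized constraints, either exactly or by $n-m$ conjugate gradient steps. The main result of Ref. 1 is that, near a solution with independent constraint gradients that satisfies the second-order sufficient condition, such an iteration squares the error. It appears there as Theorem 3.1 for exact minimization, as Corollary 3.1 for complete iterations, and as Theorem 5.2 for inequality constraints. The last two assume three continuous derivatives and exact line searches.

The original argument combines the implicit function theorem, perturbation results from two earlier papers, and Cohen's theorem (Ref. 2) that $d$ conjugate gradient steps in dimension $d$ square the error. We replace these tools by two observations. First, at any nearby point of the linearized constraint set, the primal and dual errors solve a linear system whose right side is the projected gradient, the constraint violation, and terms of second order. This handles exact and inexact minimization together. Second, a nonlinear conjugate gradient step is exactly a linear step with an averaged Hessian. The linear step is homogeneous, and it is smooth away from the vertex of a cone that contains the iterates, so it is Lipschitz continuous on that cone. Apart from calculus, the only result that we quote is finite termination of the linear conjugate gradient method (Ref. 3).

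Minimization of a Lagrangian on linearized constraints goes back to Rosen and Kreuser (Ref. 4) and Robinson (Ref. 5), and Hager develops his scheme further in Ref. 6. Izmailov and Solodov (Ref. 7) and Izmailov and Kurennoy (Ref. 8) analyze linearly constrained Lagrangian methods as perturbed Newton methods, within abstract frameworks for generalized equations. Our first observation is a concrete form of this viewpoint in which no stability theory is needed.

The comparison of nonlinear conjugate gradient iterates with those of a quadratic model is found in Cohen's work, where it is carried out by explicit estimates. McCormick and Ritter (Ref. 9) give other proofs. Stoer (Ref. 10) and Baptist and Stoer (Ref. 11) formulate and verify general conditions under which quadratic termination implies $n$-step quadratic convergence. Bounds on the search direction in terms of the gradient go back to Polak and Ribière (Ref. 12). What we add is the derivation of the whole comparison from homogeneity and compactness, for which we know no earlier source. It treats three conjugate gradient formulas at once. It also gives a constant that is uniform over the subproblems, which is needed since the function being minimized changes in every iteration.

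Theorem 5.2 of Ref. 1 requires a qualification. Besides strict complementarity, we assume two conditions that are not printed in its statement but are present in the analysis from which it is deduced: the active gradients are independent, and the iteration passes the algorithm's acceptance test. Without the second condition the statement is false (Remark 5.1). The results of Ref. 1 on preconditioning, linear convergence, and global convergence are not considered here.

Section 2 establishes the error bound. Section 3 applies it to exact minimization, Section 4 to conjugate gradients, and Section 5 to inequality constraints.

## 2. Augmented Lagrangians

Consider the problem

$$\text{minimize } f(x),\quad \text{subject to } h(x)=0,\ x\in R^n, \tag{1}$$

where $h:R^n\to R^m$. For a fixed $r\ge 0$, let

$$L(\lambda,x)=f(x)+\lambda^Th(x)+r|h(x)|^2 .$$

Norms are Euclidean, gradients are column vectors taken with respect to $x$, and $B(x)$ is the Jacobian of $h$. If a matrix $B$ has independent rows, its pseudoinverse is $B^+=B^T(BB^T)^{-1}$. The following hypotheses are contained in those of Ref. 1, Theorem 2.1, and are in force through Section 4.

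**Assumption 2.1.** The functions $f$ and $h$ are twice continuously differentiable near $x^*$, the rows of $B(x^*)$ are independent, and

$$h(x^*)=0,\qquad \nabla f(x^*)+B(x^*)^T\lambda^*=0 .$$

The Hessian of $f+h^T\lambda^*$ at $x^*$ is positive definite on the null space of $B(x^*)$.

Since $h(x^*)=0$, we have

$$\nabla L(\lambda,x^*)=B(x^*)^T(\lambda-\lambda^*), \tag{2}$$

and the penalty contributes $2rB(x^*)^TB(x^*)$ to the Hessian at $x^*$. By continuity, there are a closed ball $U$ centered at $x^*$ and constants $0<a\le b$ such that, for all $x,y\in U$ and all $\lambda$ near $\lambda^*$, the rows of $B(y)$ are independent and

$$|\nabla^2L(\lambda,x)|\le b,\qquad w^T\nabla^2L(\lambda,x)w\ge a|w|^2\quad\text{if } B(y)w=0. \tag{3}$$

Given $(y,\lambda)$ near $(x^*,\lambda^*)$, we write

$$\phi=L(\lambda,\cdot),\qquad B=B(y),\qquad \epsilon=|y-x^*|+|\lambda-\lambda^*| .$$

Let $Z$ be the null space of $B$, let $P=I-B^+B$ be the orthogonal projection onto $Z$, and let $Y=y+Z$ be the linearized constraint set. The letter $c$ stands for constants that may depend on the problem and on $r$, but not on $y$, $\lambda$, or the iteration. Since $\nabla L(\lambda^*,x^*)=0$, we have $|\nabla\phi(y)|\le c\epsilon$.

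**Lemma 2.1.** For small $\epsilon$, the convex set

$$S=\{x\in Y\cap U:\ \phi(x)\le\phi(y)\}$$

lies within distance $c\epsilon$ of $y$, and hence in the interior of $U$. The restriction of $\phi$ to $Y$ has exactly one local minimizer in $U$, and this point belongs to $S$.

**Proof.** By (3), $\phi$ is strongly convex on $Y\cap U$. For $x\in S$,

$$0\ge\phi(x)-\phi(y)\ge-|\nabla\phi(y)|\,|x-y|+(a/2)|x-y|^2,$$

so $|x-y|\le c\epsilon$. A minimizer of $\phi$ on the compact set $Y\cap U$ lies in $S$, so it is a local minimizer on $Y$. Strict convexity excludes any other in $U$. □

**Lemma 2.2.** If $x\in Y\cap U$ and $\nu=-(B^+)^T\nabla\phi(x)$, then

$$|x-x^*|+|\lambda+\nu-\lambda^*|\le c\big(|P\nabla\phi(x)|+\epsilon^2+|h(y)|\big). \tag{4}$$

**Proof.** Put $u=x-x^*$ and $v=\lambda+\nu-\lambda^*$, and let $A$ be the average of $\nabla^2\phi$ over the segment $[x^*,x]$. Then $A$ obeys the bounds (3), and (2) gives

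$$\nabla\phi(x)=Au+B(x^*)^T(\lambda-\lambda^*).$$

Since $\nabla\phi(x)+B^T\nu=P\nabla\phi(x)$ and $B(x-y)=0$, we obtain

$$Au+B^Tv=s,\qquad Bu=t, \tag{5}$$

where

$$s=P\nabla\phi(x)+(B-B(x^*))^T(\lambda-\lambda^*),\qquad t=B(y-x^*).$$

Here $|s|\le|P\nabla\phi(x)|+c\epsilon^2$, and expanding $h(x^*)=0$ about $y$ gives $|t|\le|h(y)|+c\epsilon^2$. The vector $w=u-B^+t$ lies in $Z$, so

$$a|w|^2\le w^TAw=w^T(s-AB^+t).$$

Therefore $|u|\le c(|s|+|t|)$, and $v=(B^+)^T(s-Au)$ satisfies a bound of the same form. □

## 3. Exact Minimization

The first scheme is Algorithm 3.1 of Ref. 1.

**Algorithm 3.1**

*Step 1.* Let $y_k$ be the limit of the Newton iteration $\xi_{j+1}=\xi_j-B(\xi_j)^+h(\xi_j)$, with $\xi_0=x_k$.

*Step 2.* Let $x_{k+1}$ be the local minimizer nearest to $x_k$ for the problem

$$\text{minimize } L(\lambda_k,x),\quad\text{subject to } B(y_k)(x-y_k)=0. \tag{6}$$

*Step 3.* Solve $\nabla L(\lambda_k,x_{k+1})+B(y_k)^T\nu=0$ for $\nu$, and set $\lambda_{k+1}=\lambda_k+\nu+2rh(x_{k+1})$.

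The next result is Theorem 3.1 of Ref. 1. It concerns Steps 2 and 3 only, and $y_k$ need not be feasible.

**Theorem 3.1.** Under Assumption 2.1, for all $(y_k,\lambda_k)$ near $(x^*,\lambda^*)$, problem (6) has exactly one local minimizer $x_{k+1}$ in $U$. With $\lambda_{k+1}$ given by Step 3,

$$|\lambda_{k+1}-\lambda^*|+|x_{k+1}-x^*|\le c|\lambda_k-\lambda^*|^2+c|y_k-x^*|^2+c|h(y_k)|. \tag{7}$$

**Proof.** Take $(y,\lambda)=(y_k,\lambda_k)$. Lemma 2.1 supplies $x_{k+1}$. Since $P\nabla\phi(x_{k+1})=0$, the vector $\nu$ of Step 3 is that of Lemma 2.2. Now (7) follows from (4) and the inequality $|h(x_{k+1})|\le c|x_{k+1}-x^*|$. □

This minimizer is within $c\epsilon$ of $x^*$, while all others lie outside $U$. Thus it is the one selected in Step 2 when $x_k$ is near $x^*$.

The restoration step is treated by the usual argument for Newton's method (compare Ref. 13 and Ref. 1, Theorem 3.2).

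**Lemma 3.1.** For $x_k$ near $x^*$, the iteration in Step 1 converges to a zero of $h$. If $y_k$ is either its limit or its first iterate $\xi_1$, then

$$|y_k-x^*|\le c|x_k-x^*|,\qquad |h(y_k)|\le c|x_k-x^*|^2. \tag{8}$$

**Proof.** By Taylor's theorem, there is a constant $\gamma$ such that

$$|\xi_{j+1}-\xi_j|\le\gamma|h(\xi_j)|,\qquad |h(\xi_{j+1})|\le\gamma|h(\xi_j)|^2,$$

the first when $\xi_j\in U$ and the second when also $\xi_{j+1}\in U$. Take $x_k$ so near $x^*$ that $\gamma|h(x_k)|\le1/2$ and the ball of radius $2\gamma|h(x_k)|$ about $x_k$ lies in $U$. By induction, each step at least halves $|h|$, and the step lengths sum to at most $2\gamma|h(x_k)|$. So the iterates stay in that ball and converge to a zero of $h$. Since $|h(x_k)|\le c|x_k-x^*|$, (8) follows. □

Inserting (8) in (7) proves the part of Ref. 1, Corollary 3.1, that concerns exact minimization.

**Corollary 3.1.** Under Assumption 2.1, for $(x_k,\lambda_k)$ near $(x^*,\lambda^*)$, Algorithm 3.1 satisfies

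$$|\lambda_{k+1}-\lambda^*|+|x_{k+1}-x^*|\le c|\lambda_k-\lambda^*|^2+c|x_k-x^*|^2 .$$

## 4. Conjugate Gradients

Let $d=n-m$, and define the least-squares multiplier

$$\Lambda(x)=-(B(x)^+)^T\nabla f(x).$$

This function is continuously differentiable near $x^*$, and $\Lambda(x^*)=\lambda^*$. The second scheme is Algorithm 3.2 of Ref. 1.

**Algorithm 4.1**

*Step 1.* Set $y_k=x_k-B(x_k)^+h(x_k)$ and $\lambda_k=\Lambda(x_k)$.

*Step 2.* With $(y,\lambda)=(y_k,\lambda_k)$, start from $\xi_0=y$ and $p_0=-g_0$, where $g_j=P\nabla\phi(\xi_j)$. For $j=0,\dots,d-1$, set

$$\xi_{j+1}=\xi_j+\alpha_jp_j,\qquad p_{j+1}=-g_{j+1}+\beta_jp_j,$$

where $\alpha_j$ is the first local minimizer of $\phi(\xi_j+\alpha p_j)$ on $\alpha\ge0$. If $g_j=0$, the remaining iterates equal $\xi_j$. Set $x_{k+1}=\xi_d$.

With $(g,p,g')=(g_j,p_j,g_{j+1})$, the Fletcher–Reeves, Polak–Ribière, and Daniel choices for $\beta_j$ are, respectively,

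$$\beta=\frac{|g'|^2}{|g|^2},\qquad \beta=\frac{(g'-g)^Tg'}{|g|^2},\qquad \beta=\frac{p^TDg'}{p^TDp}. \tag{9}$$

Here $D$ is the reduced Hessian, that is, the operator $P\nabla^2\phi$ on $Z$, evaluated at $\xi_{j+1}$ or at $\xi_j$. Fix one of the three formulas.

We first study the recurrence without reference to $\phi$. Identify $Z$ isometrically with $R^d$, and let $\mathcal A$ be the compact convex set of symmetric $d\times d$ matrices with eigenvalues in $[a,b]$. For $A,D\in\mathcal A$ and a pair $z=(g,p)$ of nonzero vectors, define $T(z;A,D)=(g',p')$ by

$$g'=g-\frac{g^Tp}{p^TAp}\,Ap,\qquad p'=-g'+\beta p, \tag{10}$$

with $\beta$ from (9). Put $T(0;A,D)=0$. Note that $T$ is positively homogeneous of degree one in $z$.

If the step $T(\,\cdot\,;A,A)$ is repeated from $(g_0,-g_0)$, we obtain the linear conjugate gradient method for the matrix $A$. For this method, the three formulas (9) agree and the gradient is zero after at most $d$ steps (Ref. 3). The following lemma says that this termination is stable when the matrix varies from step to step.

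**Lemma 4.1.** Let $A,A_j,D_j\in\mathcal A$, with $|A_j-A|\le\omega$ and $|D_j-A|\le\omega$ for $0\le j<d$. Define $z_j=(g_j,p_j)$ by

$$z_0=(g_0,-g_0),\qquad z_{j+1}=T(z_j;A_j,D_j).$$

Then $|g_d|\le c\,\omega|g_0|$, where $c$ depends only on $a$, $b$, and $d$.

**Proof.** Let $\kappa=b/a$, and for $M\ge1$ consider the closed cone

$$\Gamma_M=\{(g,p):\ |g|\le|p|\le M|g|\}.$$

At a nonzero point of $\Gamma_M$, neither $g$ nor $p$ vanishes. There, (10) gives $|g'-g|\le\kappa|g|$, so $|g'|\le(\kappa+1)|g|$, and each formula in (9) gives $|\beta|\,|p|\le(\kappa+1)M|g'|$. Since $g'$ is orthogonal to $p$,

$$|g'|\le|p'|\le(\kappa+2)M|g'| .$$

Hence $T$ maps $\Gamma_M$ into $\Gamma_{(\kappa+2)M}$, and $|T(z;\cdot,\cdot)|\le c|z|$ on $\Gamma:=\Gamma_{(\kappa+2)^d}$. As $z_0\in\Gamma_1$, the points $z_0,\dots,z_d$ are well defined, lie in $\Gamma$, and have norm at most $c|g_0|$. The same holds for the linear iterates

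$$\bar z_0=z_0,\qquad \bar z_{j+1}=T(\bar z_j;A,A).$$

We claim that, for all $z,\bar z\in\Gamma$,

$$|T(z;A_j,D_j)-T(\bar z;A,A)|\le c|z-\bar z|+c\,\omega\max\{|z|,|\bar z|\}. \tag{11}$$

By homogeneity, we may assume that the maximum is 1. If one of the two norms is below $1/2$, then $|z-\bar z|\ge1/2$, while the left side is bounded, so (11) holds. Otherwise, both arguments of $T$ belong to the compact set

$$\{z\in\Gamma:\ 1/2\le|z|\le1\}\times\mathcal A\times\mathcal A .$$

The map $T$ is rational and its denominators do not vanish on this set. It is therefore smooth near the set and Lipschitz continuous on it, which again gives (11).

By (11),

$$|z_{j+1}-\bar z_{j+1}|\le c|z_j-\bar z_j|+c\,\omega|g_0| .$$

After $d$ steps, $|z_d-\bar z_d|\le c\,\omega|g_0|$. By finite termination, $\bar z_d=0$. □

We now prove the remaining part of Ref. 1, Corollary 3.1. The three continuous derivatives assumed there imply our Lipschitz condition.

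**Theorem 4.1.** Suppose that Assumption 2.1 holds and that the second derivatives of $f$ and $h$ are Lipschitz continuous near $x^*$. For each formula in (9) and all $x_k$ near $x^*$, Algorithm 4.1 is well defined, its inner iterates lie in $U$, and

$$|\lambda_{k+1}-\lambda^*|+|x_{k+1}-x^*|\le c|x_k-x^*|^2. \tag{12}$$

**Proof.** Shrink $U$ so that $\nabla^2\phi$ is Lipschitz continuous on $U$, uniformly for $\lambda$ near $\lambda^*$. By (8) and the smoothness of $\Lambda$, we have $\epsilon\le c|x_k-x^*|$.

Suppose that $\xi_j\in S$ and $g_j^Tp_j=-|g_j|^2<0$, as is the case for $j=0$ unless $g_0=0$. Along the search ray, $\phi$ decreases at first and is strictly convex within $U$. By Lemma 2.1, it exceeds $\phi(y)$ where the ray leaves $U$. Thus $\xi_{j+1}$ exists, lies in $S$, and satisfies $g_{j+1}^Tp_j=0$. In particular $g_{j+1}^Tp_{j+1}=-|g_{j+1}|^2$, so the argument repeats.

Let $A_j$ be the average of the reduced Hessian over $[\xi_j,\xi_{j+1}]$, and let $D_j$ be the reduced Hessian in (9). Both belong to $\mathcal A$ by (3), and

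$$g_{j+1}=g_j+\alpha_jA_jp_j .$$

The condition $g_{j+1}^Tp_j=0$ forces $\alpha_j=-g_j^Tp_j/p_j^TA_jp_j$. Hence

$$(g_{j+1},p_{j+1})=T\big((g_j,p_j);A_j,D_j\big).$$

Since $S$ is convex and lies within $c\epsilon$ of $y$, Lemma 4.1 applies with $A$ the reduced Hessian at $y$ and $\omega=c\epsilon$. As $|g_0|\le c\epsilon$, it yields

$$|P\nabla\phi(x_{k+1})|\le c\epsilon^2 .$$

Now (4) and (8) give $|x_{k+1}-x^*|\le c|x_k-x^*|^2$. The same bound for $\lambda_{k+1}=\Lambda(x_{k+1})$ follows from the smoothness of $\Lambda$. □

## 5. Inequality Constraints

Finally, consider the problem

$$\text{minimize } f(x),\quad\text{subject to } h_i(x)\le0\ \ (1\le i\le l),\quad h_i(x)=0\ \ (l<i\le m). \tag{13}$$

Let $r>0$. For an index set $J$, a subscript $J$ on $h$, $B$, or $\Lambda$ means that only the constraints in $J$ are used. Define

$$I(\lambda,x)=\{i\le l:\ 2rh_i(x)+\lambda_i\ge0\}\cup\{l+1,\dots,m\},$$

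$$L_J(\lambda,x)=f(x)+\sum_{i\in J}\big[\lambda_ih_i(x)+rh_i(x)^2\big]-\frac1{4r}\sum_{i\notin J}\lambda_i^2 .$$

An iteration of Ref. 1, Algorithm 5.2, begins with a point $x_k$, a multiplier $\lambda_{k-1}$, and a stored value $\tau$ of a Kuhn–Tucker residual $K$. Initially, $\tau=K(\lambda_0,x_1)$.

**Algorithm 5.1**

*Step 1.* With $J=I(\lambda_{k-1},x_k)$, set $y_k=x_k-B_J(x_k)^+h_J(x_k)$. Let $\hat\lambda_k$ equal $\Lambda_J(x_k)$ on $J$ and zero elsewhere. The iteration is *accepted* if $K(\hat\lambda_k,y_k)\le\tau/2$.

*Step 2.* If it is accepted, set $\lambda_k=\hat\lambda_k$, $\tau=K(\lambda_k,y_k)$, and $J'=I(\lambda_k,y_k)$. Starting from $y_k$, apply $n-|J'|$ conjugate gradient steps, projected into the null space of $B_{J'}(y_k)$, to the function

$$x\mapsto L_{J'\cup I(\lambda_k,x)}(\lambda_k,x).$$

*Step 3.* Otherwise, set $\lambda_k=\lambda_{k-1}$, possibly multiply $r$ by 10, and apply $n$ preconditioned conjugate gradient steps, without projection, to the analogous function, starting from $x_k$.

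In either case, the steps stop early if a new constraint becomes binding, and $x_{k+1}$ is the last point. The form of $K$ and the details of Step 3 play no role in the next result. It is Theorem 5.2 of Ref. 1, with the two conditions noted in the introduction made explicit.

**Theorem 5.1.** Let $(x^*,\lambda^*)$ be a Kuhn–Tucker point of (13), and let $J^*=I(\lambda^*,x^*)$. Suppose that $h$ is continuous at $x^*$ and that $\lambda_i^*>0$ for $i\in J^*$ with $i\le l$. Suppose also that $f$ and $h_{J^*}$, with the corresponding components of $\lambda^*$, satisfy the hypotheses of Theorem 4.1. If $(x_k,\lambda_{k-1})$ is near $(x^*,\lambda^*)$ and iteration $k$ is accepted, then, for each formula in (9),

$$|\hat\lambda_{k+1}-\lambda^*|+|x_{k+1}-x^*|\le c|x_k-x^*|^2 .$$

**Proof.** For $i\le l$, the number $2rh_i(x^*)+\lambda_i^*$ is positive if $i\in J^*$ and negative otherwise. After shrinking $U$, we therefore have $I(\lambda,x)=J^*$ for $x\in U$ and $\lambda$ near $\lambda^*$. Thus $J=J^*$. By complementary slackness $\lambda^*$ vanishes outside $J^*$, so $(y_k,\lambda_k)$ is near $(x^*,\lambda^*)$ and $J'=J^*$.

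On $U$, the function in Step 2 is then the augmented Lagrangian for the equality constraint $h_{J^*}=0$, and no new constraint becomes binding. The line searches of Algorithm 4.1 for that constraint stay in $U$, so the two iterations coincide. The next index set, $I(\lambda_k,x_{k+1})$, is again $J^*$, and (12) gives the result. □

**Remark 5.1.** Acceptance cannot be omitted. Minimize $u^2+v^2$ subject to $v=0$, so that $x^*=0$ and $\lambda^*=0$. For equality constraints, the residual of Ref. 1 is given by

$$K(\lambda,x)^2=|h(x)|^2+|\nabla f(x)+B(x)^T\lambda|^2 .$$

Start from $x_1=(t,0)$ and $\lambda_0=t>0$. Then $\tau=\sqrt5\,t$, $y_1=x_1$, and $\hat\lambda_1=0$. Since $K(\hat\lambda_1,y_1)=2t>\tau/2$, the iteration is rejected and $\lambda_1=t$. Two preconditioned conjugate gradient steps minimize the quadratic $u^2+(1+r)v^2+tv$ exactly, so

$$|x_2-x^*|=t/(2+2r),\qquad |\lambda_1-\lambda^*|^2+|x_1-x^*|^2=2t^2 .$$

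No quadratic estimate holds as $t\to0$.

## References

1. HAGER, W. W., *Dual Techniques for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 55, pp. 37–71, 1987.
2. COHEN, A. I., *Rate of Convergence of Several Conjugate Gradient Algorithms*, SIAM Journal on Numerical Analysis, Vol. 9, pp. 248–259, 1972.
3. HESTENES, M. R., and STIEFEL, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
4. ROSEN, J. B., and KREUSER, J. L., *A Gradient Projection Algorithm for Nonlinear Constraints*, Numerical Methods for Nonlinear Optimization, Edited by F. A. Lootsma, Academic Press, London, England, pp. 297–300, 1972.
5. ROBINSON, S. M., *A Quadratically Convergent Algorithm for General Nonlinear Programming Problems*, Mathematical Programming, Vol. 3, pp. 145–156, 1972.
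6. HAGER, W. W., *Analysis and Implementation of a Dual Algorithm for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 79, pp. 427–462, 1993.
7. IZMAILOV, A. F., and SOLODOV, M. V., *Inexact Josephy–Newton Framework for Generalized Equations and Its Applications to Local Analysis of Newtonian Methods for Constrained Optimization*, Computational Optimization and Applications, Vol. 46, pp. 347–368, 2010.
8. IZMAILOV, A. F., and KURENNOY, A. S., *Abstract Newtonian Frameworks and Their Applications*, SIAM Journal on Optimization, Vol. 23, pp. 2369–2396, 2013.
9. McCORMICK, G. P., and RITTER, K., *Alternative Proofs of the Convergence Properties of the Conjugate-Gradient Method*, Journal of Optimization Theory and Applications, Vol. 13, pp. 497–518, 1974.
10. STOER, J., *On the Relation between Quadratic Termination and Convergence Properties of Minimization Algorithms, Part I: Theory*, Numerische Mathematik, Vol. 28, pp. 343–366, 1977.
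11. BAPTIST, P., and STOER, J., *On the Relation between Quadratic Termination and Convergence Properties of Minimization Algorithms, Part II: Applications*, Numerische Mathematik, Vol. 28, pp. 367–391, 1977.
12. POLAK, E., and RIBIÈRE, G., *Note sur la Convergence de Méthodes de Directions Conjuguées*, Revue Française d'Informatique et de Recherche Opérationnelle, Vol. 3, No. 16, pp. 35–43, 1969.
13. BEN-ISRAEL, A., *A Newton–Raphson Method for the Solution of Systems of Equations*, Journal of Mathematical Analysis and Applications, Vol. 15, pp. 243–252, 1966.
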